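\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\def\Om{\Omega}
\def\om{\omega}
\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cV{\mathcal{V}}
\def\cC{\mathcal{C}}
\def\cR{\mathcal{R}}
\def\cK{\mathcal{K}}

\title[Null controllability for almost every potential]{A sharp spectral threshold for null controllability of degenerate parabolic equations with almost every time-dependent potential}
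\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $\partial_tz-\Div(A(x)\nabla z)+b(x,t)z=\chi_\om g$ in a bounded domain of $\R^n$, where the symmetric matrix $A$ is only measurable and may degenerate on the boundary. Let $p$ be the growth exponent of the eigenvalue counting function of $-\Div(A\nabla)$. If $p>n+1$, no bounded potential $b$ makes the equation null controllable from a relatively compact set. If $p<n+1$, and a logarithmic chain condition and a Hardy inequality hold, then a small smooth random perturbation of any bounded potential almost surely makes it null controllable in every time from every nonempty open set. For relatively compact control sets the optimal exponent $\sigma$ in the cost $\exp(T^{-\sigma})$ is $(p+1)/(n+1-p)$, up to an arbitrarily small loss. For $A$ comparable to $\dist(x,\partial\Om)^\alpha I$ on a Lipschitz domain with $n\ge2$, the threshold is $\alpha=(n+3)/(n+1)$, whereas the known threshold for smooth models without potential is $\alpha=1$. The proof uses neither Carleman estimates nor unique continuation.
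\end{abstract}

\maketitle

\section{Introduction}

Diffusion matrices that lose ellipticity at the boundary arise in boundary layer theory, population genetics and climatology (see \cite{CMV16}). For such a matrix $A=A(x)$ on a bounded domain $\Om\subset\R^n$, the basic control system is
\begin{equation}\label{1.1}
\begin{cases}
\partial_tz-\Div(A\nabla z)+b(x,t)z=\chi_\om g, & \mbox{in } \Om\times(0,T),\\
z=0 \ \mbox{ or } \ A\nabla z\cdot\nu=0, & \mbox{on } \partial\Om\times(0,T),\\
z(0)=z_0, & \mbox{in } \Om.
\end{cases}
\end{equation}
It is null controllable in time $T$ if for each $z_0\in L^2(\Om)$ some $g\in L^2(\Om\times(0,T))$ gives $z(T)=0$.

For $n=1$ and $A=x^\alpha$, an interior control works exactly when $\alpha<2$ (see \cite{CMV08}). For $n\ge2$, the known results with a control away from the degeneracy need regular coefficients and a particular geometry. The memoir \cite{CMV16} treats planar $C^4$ domains in which only the normal eigenvalue of $A$ vanishes. For the Grushin operator $\partial_x^2+|x|^{2\gamma}\partial_y^2$ the threshold is $\gamma=1$ \cite{BCG}. For $A=x_2^\alpha I$ on the square and $b=0$, null controllability holds if $\alpha<1$ \cite{YGZ} and fails in every time if $1<\alpha<2$ \cite{YGSZ}. The most general result we know for fully degenerate matrices is due to Liu and Wu \cite{LW}. They take $A$ equal to $\dist(x,\partial\Om)^\alpha$ times a uniformly elliptic Lipschitz matrix on a $C^2$ domain, and prove a sharp spectral inequality, which gives null controllability for $\alpha<1$.

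Low regularity is an obstacle even without degeneracy. Measurable coefficients are allowed for $n=1$ \cite{AE}, and Lipschitz domains are allowed if they are locally star-shaped \cite{AEWZ}. But for $n\ge3$ a uniformly elliptic operator with H\"older coefficients can have a compactly supported eigenfunction \cite{Fi}, and then even approximate controllability fails.

Wu, Hu, Sun and Yang \cite{WHSY} consider any dimension, a Lipschitz boundary and a general symmetric matrix $A\in C^2(\Om)$, all of whose eigenvalues may vanish on part of the boundary. In exchange, their control region must contain a neighbourhood of all degenerate and all nonsmooth boundary points (compare \cite{AAF}). Their paper leaves open what decides null controllability in this generality when $\om$ is an arbitrary small set. By \cite{Fi}, for $b=0$ there can be no answer in terms of the size of $A$ alone. We show that there is one for almost every $b$. Let $N(\lambda)$ be the eigenvalue counting function of $-\Div(A\nabla)$, and put
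\begin{equation}\label{1.2}
p=\limsup_{\lambda\to\infty}\frac{\log N(\lambda)}{\log\lambda}.
\end{equation}
We obtain the following.
\begin{itemize}
\item[(1)] If $p<n+1$ and Assumption \ref{assume} holds, then for almost every small smooth time-dependent perturbation of a given potential, \eqref{1.1} is null controllable in every time from every nonempty open set. A prescribed set of positive measure is also allowed. The assumption restricts only the size of $A$ and the shape of $\Om$, and $A$ need not be continuous.
\item[(2)] If $p>n+1$, then \eqref{1.1} is not null controllable for any bounded potential, any $T$ and any $\om\Subset\Om$. This needs only local ellipticity of $A$.
\item[(3)] In case (1), for $\om\Subset\Om$, the exponent of the small-time cost is exactly $(p+1)/(n+1-p)$. It equals the classical value $1$ when $p=n/2$.
\item[(4)] On a Lipschitz domain with $A$ comparable to $\dist(x,\Gamma_0)^\alpha I$, where $\Gamma_0\subset\partial\Om$ has upper Minkowski dimension $\mu$, the threshold is $\alpha=2-\mu/(n+1)$. For the Grushin operator on a square it is $\gamma=5$. The three examples of \cite{WHSY} fall under (1) for all their exponents.
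\end{itemize}
Thus the obstruction of \cite{YGSZ} for $1<\alpha<5/3$, and the failure of unique continuation for rough coefficients, concern exceptional potentials only. The obstruction in (2) survives every bounded potential. Statement (1) makes no claim about any individual potential, such as $b=0$.

The number $n+1$ comes from comparing two dimensions. At precision $e^{-M}$, the states that survive for a time $T$ form a space of dimension about $N(M/T)$. At the same precision, diffusion carries at most about $TM^{n+1}$ independent signals over a fixed distance. This gives (2). For (1) we must show that this capacity is attained and that every solution uses it. We first design a large potential that transports about $M^n$ separated point masses from a place near the boundary to $\om$, in a time about $1/M$. This rests on Harnack's inequality. Analyticity in the coupling constant transfers the resulting determinant bound to a small random potential. A fixed solution is then scattered into these channels in each of about $TM$ time slots. The probability that it stays invisible in all of them is small enough for a union bound over all surviving states.

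Several tools are borrowed. The final iteration is that of Lebeau and Robbiano \cite{LR} in the form given by Miller \cite{Mi}. Our use of ``almost every'' follows the notion of prevalence \cite{HSY}. Comparing the size of a net with a small-ball probability is standard for embeddings \cite{SYC} and random matrices \cite{LPRT}. Gram determinants on nested sets, and the trace bound in Section 5, come from the work of Colding and Minicozzi \cite{CM} and Li \cite{Li} on harmonic functions of polynomial growth. Bounding a product of operators from below by moving an analytic parameter is an idea of Herman \cite{He}.

Section 2 contains the main results and the examples, and Section 3 the auxiliary estimates. The positive result is proved in Section 4 and the negative one in Section 5.

\section{Main results}

\subsection{General symmetric coefficients}

Throughout, $\Om\subset\R^n$ is bounded, open and connected, and $d(x)=\dist(x,\partial\Om)$. The real symmetric matrix $A(x)$ is measurable and positive definite, and $A$, $A^{-1}$ are bounded on compact subsets of $\Om$. We write $\|\cdot\|$ for the norm of $L^2(\Om)$ and $\asymp$ for two-sided bounds up to positive constants. Set
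\[
\cE(u,v)=\int_\Om A\nabla u\cdot\nabla v\,dx,\qquad
\mathcal H^1=\{u\in L^2(\Om)\cap H^1_{\rm loc}(\Om):\cE(u)<\infty\},
\]
where $\cE(u)=\cE(u,u)$, and let $\mathcal H^1_0$ be the closure of $C_0^\infty(\Om)$ in $\mathcal H^1$. We take $\cV=\mathcal H_0^1$ for the Dirichlet condition and $\cV=\mathcal H^1$ for the Neumann condition. Let $\cA\ge0$ be the self-adjoint operator of the form $(\cE,\cV)$. Then \eqref{1.1} means $z'+\cA z+bz=\chi_\om g$. For bounded real $b$ it has a unique solution in $C([0,T];L^2(\Om))\cap L^2(0,T;\cV)$.

Let $N(\lambda)\le\infty$ be the rank of the spectral projection of $\cA$ on $[0,\lambda]$, and define $p$ by \eqref{1.2}. Disjoint bumps in a fixed ball give $N(\lambda)\ge c\lambda^{n/2}$ for large $\lambda$, so $p\ge n/2$. The cost $\cC(T,\om,b)\in(0,\infty]$ is the least constant such that every $z_0$ can be steered to zero in time $T$ with $\|g\|_{L^2}\le\cC(T,\om,b)\|z_0\|$. It is finite if and only if \eqref{1.1} is null controllable in time $T$.

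Fix $\Lambda\ge1$. A \emph{chart} centred at $x$ is a pair $(\Phi,\tau)$, with $\Phi(y)=x+Py$, $P$ invertible and $0<\tau\le1$, such that
\[
\Phi(B_4)\subset\Om,\qquad \Lambda^{-1}PP^{T}\le\tau A\le\Lambda PP^{T}\quad\mbox{a.e. in }\Phi(B_4).
\]
In the variables $(y,t/\tau)$ the equation is uniformly parabolic on $B_4$, with constant $\Lambda$. The \emph{length} of a Lipschitz path of charts is
\[
\int\big(|P^{-1}\dot x|+\|P^{-1}\dot P\|+|\dot\tau|/\tau\big).
\]

\begin{assumption}\label{assume}
There are $\Lambda\ge1$, $\kappa>0$ and a base chart such that:
\begin{itemize}
\item[(A1)] each $x\in\Om$ is the centre of a chart that is joined to the base chart by a path of length at most $\Lambda\log(2+1/d(x))$;
\item[(A2)] $\int_\Om d^{-\kappa}u^2\,dx\le\Lambda(\cE(u)+\|u\|^2)$ for all $u\in\cV$.
\end{itemize}
\end{assumption}

The assumption and the value of $p$ are unchanged if $A$ is replaced by any measurable symmetric $A'\asymp A$. By (A2) and Rellich's theorem, $\cV$ embeds compactly in $L^2(\Om)$.

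We now define the random potential. Fix an even function $0\le\beta\in C_0^\infty(-1,1)$ with $\sum_{i\in\mathbb Z}\beta(\cdot-i)=1$, and an amplitude $0<\varepsilon_0\le1$. For $Z=(x,t)\in\R^{n+1}$ put
\begin{equation}\label{2.1}
V=\sum_{j\ge1}a_j\sum_{k\in\mathbb Z^{n+1}}\xi_{jk}\beta_{jk},\qquad
a_j=\varepsilon_0e^{-j^2},\qquad\beta_{jk}(Z)=\prod_{i=1}^{n+1}\beta(2^jZ_i-k_i),
\end{equation}
where the $\xi_{jk}$ are independent and uniform on $[-1,1]$. Every realization is smooth, with $|V|\le\varepsilon_0$ and $\|V\|_{C^m}\le C_m\varepsilon_0$ for all $m$. When $p<n+1$, let
\[
\sigma_*=\frac{p+1}{n+1-p}\ge1.
\]

\begin{theorem}\label{TH1}
Let Assumption \ref{assume} hold and let $p<n+1$. Let $b_0\in L^\infty(\Om\times\R)$, and let $\om\subset\Om$ have positive measure. Then, almost surely, for every $\sigma>\sigma_*$ there is $C<\infty$ such that
\[
\cC(T,\om,b_0+V)\le\exp(CT^{-\sigma}),\qquad0<T\le1.
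\]
In particular, almost surely, \eqref{1.1} with $b=b_0+V$ is null controllable in every time from every nonempty open subset of $\Om$.
\end{theorem}

The converse does not use Assumption \ref{assume}.

\begin{theorem}\label{TH2}
Let $\om\Subset\Om$, $b\in L^\infty(\Om\times\R)$ and $T_0>0$. There are $c,C>0$ such that
\begin{equation}\label{2.2}
\log\cC(T,\om,b)\ge c\Big(\frac{N(\lambda)}{T}\Big)^{\frac1{n+1}}-C(1+T\lambda),\qquad0<T\le T_0,\quad\lambda\ge C.
\end{equation}
Consequently:
\begin{itemize}
\item[(i)] if $\limsup N(\lambda)/\lambda^{n+1}=\infty$, in particular if $p>n+1$, then \eqref{1.1} is not null controllable in any time;
\item[(ii)] if $\limsup N(\lambda)/\lambda^{n+1}>0$, it is not null controllable for small $T$;
\item[(iii)] if $p<n+1$, then
\[
\limsup_{T\to0}\frac{\log\log\cC(T,\om,b)}{\log(1/T)}\ge\sigma_*.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Under the hypotheses of Theorem \ref{TH1}, equality holds in (iii) almost surely for $b=b_0+V$. The equation in Theorem \ref{TH1} is deterministic once $V$ is drawn, and the control and the constant $C$ may depend on all of $V$. The time dependence of $V$ is used in the proof. For $p=n+1$ we prove only what (i) and (ii) give.
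\end{remark}

\subsection{Specific examples}

We use two elementary facts. First, for $0\le\alpha<2$ and $0<\kappa<\min\{1,2-\alpha\}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{2.3}
\int_0^1s^{-\kappa}f^2\,ds\le C\int_0^1s^\alpha|f'|^2\,ds+C\int_{1/2}^1f^2\,ds.
\end{equation}
Applied on vertical segments in graph coordinates, this proves (A2) whenever $\Om$ is Lipschitz and $A\ge c\,d^\alpha I$. Compactness and scaling then give, for any bi-Lipschitz image $D$ of a cube of side $r$,
\begin{equation}\label{2.4}
\int_D|u-\bar u_D|^2\,dx\le Cr^{2-\alpha}\int_D\dist(x,\partial D)^\alpha|\nabla u|^2\,dx.
\end{equation}
Second, suppose $\Om$ is covered by $m$ subsets with overlap at most $C_0$, on each of which the Poincar\'e constant of $\cE$ is at most $1/(2C_0\lambda)$. Then $N(\lambda)\le m$ by the min-max principle, for both boundary conditions.

\medskip
\noindent{\bf Example 1.} Let $\Om$ be Lipschitz. Let $\Gamma_0\subset\partial\Om$ be closed and nonempty, with upper Minkowski dimension $\mu$, and put $\delta(x)=\dist(x,\Gamma_0)$. Let $A\asymp\delta^\alpha I$ with $0\le\alpha<2$.

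\begin{proposition}\label{P1}
In Example 1, Assumption \ref{assume} holds and
\[
p=\max\{n/2,\ \mu/(2-\alpha)\}.
\]
Hence Theorem \ref{TH1} applies if $\alpha<2-\mu/(n+1)$, and Theorem \ref{TH2}(i) applies if $\alpha>2-\mu/(n+1)$. If $n\ge2$ and $\Gamma_0$ has interior points in $\partial\Om$, the threshold is $(n+3)/(n+1)$, and Theorem \ref{TH2}(ii) applies at the threshold.
\end{proposition}

\begin{proof}
Since $\delta\ge d$, (A2) holds. Take $P=d(x)I/8$ and $\tau=c\,d(x)^2\delta(x)^{-\alpha}$. Along a curve in $\Om$ these charts form a path of length at most $C\int|dx|/d(x)$. The interior cone condition gives (A1).

Let $r=\lambda^{-1/(2-\alpha)}$ and $\varrho=\lambda^{-1/2}(\delta+r)^{\alpha/2}$. This function is $1$-Lipschitz and at most $\delta+r$. For small fixed $\eta$, dyadic subdivision in finitely many flattening coordinate systems covers $\Om$ by $O(\int_\Om\varrho^{-n})$ bi-Lipschitz cubes of side comparable to $\eta\varrho$, with overlap bounded independently of $\eta$. On a cube that meets $\{\delta\ge r\}$ the Poincar\'e constant is at most $C\eta^2/\lambda$. On the others it is at most $C\eta^{2-\alpha}/\lambda$, by \eqref{2.4}. Let $\mathcal N(s)$ be the number of balls of radius $s$ needed to cover $\Gamma_0$. We obtain
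\[
N(\lambda)\le C\int_\Om\varrho^{-n}dx\le C\lambda^{n/2}\sum_{s\ {\rm dyadic},\ r\le s\le C}s^{n(2-\alpha)/2}\mathcal N(s).
\]
Conversely, $\{\delta<r\}\cap\Om$ contains $c\,\mathcal N(r)$ disjoint balls of radius $cr$. Bumps in these balls give $N(C\lambda)\ge c\,\mathcal N(r)$. The two bounds and $p\ge n/2$ determine $p$. If $\Gamma_0$ has interior points, then $\mathcal N(r)\asymp r^{1-n}$, which proves the last assertion.
\end{proof}

The case $\alpha=0$ covers every uniformly elliptic measurable matrix on every Lipschitz domain, with $\sigma_*=1$.

\medskip
\noindent{\bf Example 2.} On $(0,1)^2$ or $(0,1)^4$, let $A$ be comparable to one of the matrices
\[
\diag(x_2^{\alpha_2},x_1^{\alpha_1}),\qquad\diag(x_1^{\alpha_1},x_2^{\alpha_2}),\qquad\diag(x_2^{\alpha_2},x_1^{\alpha_1},x_3^{\alpha_3},x_4^{\alpha_4}),
\]
with all $\alpha_i\in(0,2)$. These are the examples of \cite{WHSY}.

\medskip
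\noindent{\bf Example 3.} On $(0,1)^2$, let $A\asymp\diag(1,x_1^{2\gamma})$ with $\gamma>1$.

\begin{proposition}\label{P2}
Theorem \ref{TH1} applies to Example 2. In Example 3, Theorem \ref{TH1} applies if $\gamma<5$, Theorem \ref{TH2}(ii) if $\gamma=5$, and Theorem \ref{TH2}(i) if $\gamma>5$.
\end{proposition}

\begin{proof}
Let $m_i(x)\le1$ be the diagonal monomials and $d_i=\min\{x_i,1-x_i\}$. Take $\tau=\min_id_i^2/m_i$ and $P=\frac18\diag(\sqrt{\tau m_i})$. In all the examples $\tau\le1$, and $\{\tau\ge1/16\}$ is compact in $\Om$. If $\tau<1/16$, a minimizing index $i$ has $d_i<1/4$, and we move $x_i$ so as to double $d_i$. This move has bounded length, because $P_{ii}\asymp d_i$ along it. After at most $n\log_2(1/d(x))$ moves we reach the compact set. This proves (A1).

In Example 2, $A\ge c\,d^\alpha I$ with $\alpha=\max\alpha_i$, so (A2) holds. Consider the first matrix. Rescaling \eqref{2.4} from the unit square shows that the Poincar\'e constant of a rectangle $I\times J$ is at most
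\[
C\max\{|I|^2(\sup J)^{-\alpha},\ |J|^2(\sup I)^{-\alpha}\}.
\]
Cover $\Om$ by $(0,r)^2$, with dyadic $r\asymp\lambda^{-1/(2-\alpha)}$, by the strips $(0,2s)\times(s,2s)$ for $s=r,2r,\dots,1/2$, and by their mirror images. Cut each strip into rectangles with $|I|\asymp\lambda^{-1/2}s^{\alpha/2}$ and $|J|\asymp\lambda^{-1/2}|I|^{\alpha/2}$, all implied constants being small. This gives $N(\lambda)\le C\lambda^{1+\alpha/4}$, so $p<3/2$. A one-dimensional factor has $p=1/2$ by Proposition \ref{P1}, and the counting function of a tensor sum is at most the product of those of its factors. So $p=1$ for the second matrix and $p<5/2$ for the third.

In Example 3, \eqref{2.3} in each variable bounds $\int(d_1^{-1/2}+x_1^{2\gamma}d_2^{-1/2})u^2$ by $C(\cE(u)+\|u\|^2)$. This weight is at least $d^{-\kappa}$ for $\kappa=1/(2+8\gamma)$. So (A2) holds, and by compactness so does a Poincar\'e inequality on the square. Rescale it to rectangles of width $r\asymp\lambda^{-1/2}$ and height comparable to $r(ir)^\gamma$ in the column $(i-1)r<x_1<ir$. There are $\asymp r^{-1-\gamma}$ such rectangles, and a bump in each has Rayleigh quotient $O(\lambda)$. Hence $N(\lambda)\asymp\lambda^{(1+\gamma)/2}$.
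\end{proof}

\section{Auxiliary results}

Adding a constant to $b$ changes the cost by a factor at most $e^{CT}$. We therefore assume from now on that $0\le b\le B$ on $\Om\times\R$, for a fixed $B$. A \emph{solution} means a solution of
\begin{equation}\label{3.1}
u'+\cA u+bu=0.
\end{equation}
Its evolution operator $S(t,s)=S_b(t,s)$ is a positivity preserving contraction of $L^2(\Om)$. The functions $s\mapsto S(t,s)^*v$ are \emph{adjoint solutions}. We write $s_1\ge s_2\ge\dots$ for singular values.

We use the local theory of De Giorgi, Nash and Moser in the following form \cite{Mo,AS}. Consider weak solutions of $\partial_tu=\Div(\tilde A\nabla u)-\tilde bu$, with measurable coefficients, $\Lambda^{-1}I\le\tilde A\le\Lambda I$ and $|\tilde b|\le B$. They are continuous, and there are $\vartheta,C>0$, depending only on $n,\Lambda,B$, such that the following hold for $0<r\le1$.
\begin{itemize}
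\item[(L1)] A solution in $Q_r=B_r\times(-r^2,0]$ satisfies
\[
\sup_{Q_{r/2}}|u|+r^{2\vartheta}[u]_{C^\vartheta(Q_{r/2})}\le Cr^{-(n+2)/2}\|u\|_{L^2(Q_r)}.
\]
The seminorm refers to the Euclidean distance in $(x,t)$.
\item[(L2)] A nonnegative solution in $B_{8r}\times(0,4r^2)$ satisfies $u(y,t)\le Cu(y',t')$ whenever $y,y'\in B_{4r}$, $t\ge r^2/4$ and $t'-t\ge r^2/4$.
\end{itemize}
By (L1) and duality, $S(t,s)$ has a kernel $\cK(x,t;y,s)\ge0$. For $t>s$ it is a solution in $(x,t)$ and an adjoint solution in $(y,s)$.

\begin{lemma}\label{L31}
Assume (A1). For every $K$ there is $C$ such that the following holds for all large $M$. If $Z=(x,t)$, $d(x)\ge M^{-K}$, and $u$ solves the equation or its adjoint in the ball $B(Z,M^{-K})\subset\R^{n+1}$, then for $0<|Z'-Z|\le M^{-C}$,
\[
|u(Z)|+\frac{|u(Z')-u(Z)|}{|Z'-Z|^\vartheta}\le M^C\|u\|_{L^2(B(Z,M^{-K}))}.
\]
\end{lemma}

\begin{proof}
By Gronwall's inequality, a chart at distance $O(\log M)$ from the base chart satisfies
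\begin{equation}\label{3.2}
\|P\|+\|P^{-1}\|+\tau^{-1}\le M^C,\qquad\mbox{and hence } A\le M^CI \mbox{ in }\Phi(B_4).
\end{equation}
By (A1), $x$ is the centre of such a chart. Apply (L1) in its variables, with $r=M^{-C}$ and with $Z$ at the centre of the smaller cylinder.
\end{proof}

The next lemma combines the trace formula for volumes \cite{Te} with the Dirichlet quotient argument of \cite{BT}.

\begin{lemma}\label{L32}
Let $u_1,\dots,u_D$ be solutions that are orthonormal at time $0$, and let $G(t)=(\langle u_i(t),u_j(t)\rangle)$.
\begin{itemize}
\item[(a)] If $\cA$ has discrete spectrum $\lambda_1\le\lambda_2\le\dots$, then $\det G(t)\le e^{-2t(\lambda_1+\dots+\lambda_D)}$. Hence $\prod_{i\le D}s_i(S(t,0))\le e^{-t(\lambda_1+\dots+\lambda_D)}$.
\item[(b)] If $u_i(0)\in\cV$ and $\cE(u_i(0))\le\lambda$ for all $i$, then $\det G(t)\ge e^{-2Dt(\lambda+B+B^2t)}$.
\end{itemize}
\end{lemma}

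\begin{proof}
While $\det G>0$, let $e_1,\dots,e_D$ be an orthonormal basis of the span of the $u_i(t)$. Put $\Theta=\sum\cE(e_i)=\tr(G^{-1}H)$, where $H=(\cE(u_i,u_j))$. For a.e.\ $t$,
\begin{equation}\label{3.3}
(\log\det G)'=-2\Theta-2\sum_i\langle be_i,e_i\rangle.
\end{equation}
Since $\Theta\ge\lambda_1+\dots+\lambda_D$, and $\det G$ stays zero once it vanishes, (a) follows.

In (b), $u_i'$ and $\cA u_i$ are square integrable in $(x,t)$, and $H$ is absolutely continuous. A constant change of basis does not affect $\Theta$. So we may compute $\Theta'(t)$ assuming that the $u_i(t)$ are orthonormal. Let $\Pi$ project onto the orthogonal complement of their span. Then
\begin{align*}
\Theta'&=\tr H'-\tr(G'H)=2\sum_i\langle\Pi\cA u_i,u_i'\rangle\\
&=-2\sum_i\big(\|\Pi\cA u_i\|^2+\langle\Pi\cA u_i,bu_i\rangle\big)\le DB^2/2.
\end{align*}
Thus $\Theta\le D(\lambda+B^2t)$. Inserting this in \eqref{3.3} shows that $\det G$ never vanishes and proves (b).
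\end{proof}

For a Lipschitz function $w$ with compact support in $\Om$, put $[w]=\|A\nabla w\cdot\nabla w\|_\infty^{1/2}$. Part (a) below is the estimate of Davies \cite{Da}. Part (b) says that a short pulse in the potential acts like a multiplication.

\begin{lemma}\label{L33}
{\rm(a)} $\|e^wS(t,s)e^{-w}\|\le e^{[w]^2(t-s)}$.

{\rm(b)} Let $\zeta\ge0$ be a bounded function of time with integral $1$, supported in $[s,s+\eta]\subset[s,t]$. Then
\[
\|S_{b+\zeta w}(t,s)-S_b(t,s)e^{-w}\|\le2[w]e^{3\|w\|_\infty}\sqrt\eta.
\]
\end{lemma}

\begin{proof}
For (a), differentiate $\|e^wu\|^2$ and use $-\cE(u,e^{2w}u)\le[w]^2\|e^wu\|^2$.

For (b), let $u=S_{b+\zeta w}(\cdot,s)v$ and $\psi=S_b(t,\cdot)^*v'$, with $\|v\|=\|v'\|=1$. Put $m(x,r)=\exp(-w(x)\int_r^t\zeta)$. Then
\[
\frac d{dr}\langle mu,\psi\rangle=\cE(mu,\psi)-\cE(u,m\psi)=\int_\Om A\nabla m\cdot(u\nabla\psi-\psi\nabla u)\,dx.
\]
This vanishes for $r>s+\eta$. The energy identities give $\|\psi\|\le1$, $\int\cE(\psi)\,dr\le1$, $\|u\|\le e^{\|w\|_\infty}$ and $\int\cE(u)\,dr\le e^{4\|w\|_\infty}$. Also $|A^{1/2}\nabla m|\le[w]e^{\|w\|_\infty}$. Integrate from $s$ to $t$ and apply the Cauchy--Schwarz inequality on $[s,s+\eta]$.
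\end{proof}

Finally, we recall a consequence of Cartan's estimate \cite[Lecture 11]{Le}.

\begin{lemma}\label{L34}
Let $F$ be entire, with $\log|F(z)|\le\Theta$ for $|z-1|\le2e$ and $\log|F(1)|\ge-\Theta$. For $0<\eta<1/2$, we have $\log|F|\ge-C\Theta\log(1/\eta)$ on $[0,1]$ outside a set of measure at most $\eta$. Here $C$ is an absolute constant.
\end{lemma}

\section{Observability estimates}

In this section the hypotheses of Theorem \ref{TH1} hold, and $b=b_0+V$ satisfies $0\le b\le B$ for every realization. Fix $0<\theta<1/\sigma_*$. We can choose $\epsilon>0$ so that
\begin{equation}\label{4.1}
\theta<1-2\epsilon,\qquad(1+\theta)(p+\epsilon)<(n+1)(1-2\epsilon)-\theta.
\end{equation}
Let $M$ be a large parameter, and put
\[
h=M^{-1+\epsilon},\qquad\ell=M^{-1+2\epsilon}.
\]
Constants $c,C$, and the meaning of ``large'', may depend on the data and on exponents already fixed. They do not depend on $M$, on the realization of $V$, or on the cubes and solutions considered.

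By the Lebesgue density theorem, there are $\rho_0>0$ and a set $\om'\subset\om$ of positive measure such that
\begin{equation}\label{4.2}
|\om\cap B(x,\rho)|\ge\tfrac12|B_\rho|,\qquad x\in\om',\quad0<\rho<\rho_0.
\end{equation}
Let $(\Phi_\om,\tau_\om)$ be a chart given by (A1) at a density point of $\om'$. The set $B_1\cap\Phi_\om^{-1}(\om')$ has positive measure. It therefore contains points $y_1,\dots,y_{4q}$ at mutual distances at least $\ell$, where $q\asymp\ell^{-n}$.

We first locate small cubes on which a slowly decaying solution is not too small.

\begin{lemma}\label{L41}
There is $K_1\ge3$ with the following property. Let $\cR$ be the family of closed cubes of the grid $M^{-K_1}\mathbb Z^{n+1}$ contained in $\{d\ge M^{-K_1}\}\times[0,1]$. Let $J\subset[0,1]$ be an interval of length $\ell$, and let $u$ be a solution with $e^{-2M}\le\|u(t)\|\le1$ on $J$. Then $|u|\ge e^{-3M}$ on some cube $R\in\cR$ contained in $\Om\times J$.
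\end{lemma}

\begin{proof}
Split $J$ into $\lceil2M\rceil$ equal intervals, each of length at least $M^{-2}$. On one of them, $J'$, the function $\log\|u\|$ drops by at most $1$. Since $-(\log\|u\|)'\ge\cE(u)/\|u\|^2$, the middle third of $J'$ contains a time $t$ with $\cE(u(t))\le4M^2\|u(t)\|^2$.

Let $K_0=3+3/\kappa$. By (A2), the set $\{d<M^{-K_0}\}$ carries at most half of $\|u(t)\|^2$. So $|u(x,t)|\ge c\|u(t)\|$ at some $x$ with $d(x)\ge M^{-K_0}$. Since $\|u\|_{L^2(\Om\times J')}\le e\|u(t)\|$, Lemma \ref{L31} gives $|u|\ge\frac c2\|u(t)\|\ge e^{-3M}$ on a ball $B((x,t),M^{-C})\subset\Om\times J'$. Take $K_1=C+3$.
\end{proof}

For $R\in\cR$, let $\frac12R$ be the concentric cube of half the side. Let $t_R$ be the last time in $R$, and $J_R=(t_R,t_R+\ell)$. For $g\in L^2(\om\times J_R)$ define the adjoint solution
\[
\psi_g(s)=\int_{J_R}S(t,s)^*g(t)\,dt,\qquad s\le t_R.
\]
We call $R$ \emph{transmitting} if there is a subspace $X\subset L^2(\om\times J_R)$ of dimension $2q$ such that
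\begin{equation}\label{4.3}
\|\psi_g\|_{L^2(\frac12R)}\ge e^{-M}\|g\|_{L^2},\qquad g\in X.
\end{equation}
This is a condition on a singular value of a compact operator that depends continuously on $b$, so it defines an event. It involves $b$ only at times up to $t_R+\ell$. The next lemma is the main step.

\begin{lemma}\label{L42}
Each $R\in\cR$ is transmitting with probability at least $1-e^{-\log^2M}$.
\end{lemma}

\begin{proof}
\emph{Step 1. A chain from $R$ to $\om$.} Let $(x_0,t_0)$ be the centre of $R$. For $0<\eta<1$, replacing $(P,\tau)$ by $(\eta P,\eta^2\tau)$ shrinks a chart along a path of length $3\log(1/\eta)$. So by (A1), a path of length at most $C\log M$ leads from a chart with $\Phi(B_4)\subset B(x_0,M^{-K_1}/8)$ to $(\Phi_\om,\tau_\om)$.

Choose charts $(\Phi_k,\tau_k)$, $0\le k\le\nu$, along this path, starting at its initial point and with steps of length at most $h$. Let the last two both equal $(\Phi_\om,\tau_\om)$. We can take $\nu\le Ch^{-1}\log M$, and all these charts satisfy \eqref{3.2}. For $1\le a\le4q$ put
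\[
t_{k+1}=t_k+\tau_kh^2,\qquad x_{k,a}=\Phi_k(y_a),\qquad Z_{k,a}=(x_{k,a},t_k).
\]
Then $d(x_{k,a})\ge M^{-C}$ and $x_{\nu,a}\in\om'$. Since $\tau_\om h^2\le t_\nu-t_0\le Ch\log M$, we have $t_R<t_\nu<t_R+\ell/2$. The definition of length also gives
\begin{equation}\label{4.4}
|\Phi_k^{-1}(x_{k+1,a})-y_a|\le2h.
\end{equation}

\emph{Step 2. One link of the chain.} We claim that the $4q\times4q$ matrices $\Gamma_k=(\cK(Z_{k+1,a};Z_{k,a'}))_{a,a'}$ satisfy $\|\Gamma_k^{-1}\|\le C$.

Write $\Delta=\tau_kh^2$. Let $\phi_a\ge0$ be translates of one bump, supported in $\Phi_k(B(y_a,h))$, with $\|\phi_a\|=1$ and $\cE(\phi_a)\le C/\Delta$. The number $I=\|\phi_a\|_{L^1}^2$ satisfies $M^{-C}\le I\le|\Om|$. Apply (L2) with $r=h$ in the $k$th chart, once in each pair of variables of $\cK$. In view of \eqref{4.4}, this gives
\begin{align*}
I\,(\Gamma_k)_{aa}&\ge c\,\langle S(t_k+\tfrac23\Delta,t_k+\tfrac13\Delta)\phi_a,\phi_a\rangle,\\
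I\,(\Gamma_k)_{aa'}&\le C\langle S(t_k+2\Delta,t_k-\Delta)\phi_{a'},\phi_a\rangle.
\end{align*}
By Duhamel's formula and Jensen's inequality, the first inner product is at least $e^{-\Delta\cE(\phi_a)/3}-B\Delta\ge c$.

For $a\ne a'$, use Lemma \ref{L33}(a) with $w=h^{-1}(\ell-|\Phi_k^{-1}(x)-y_a|)_+$. Here $[w]^2\le\Lambda/\Delta$. Moreover $w\ge\ell/h-1$ on the support of $\phi_a$, and $w\le1$ on that of $\phi_{a'}$. So the second inner product is at most $Ce^{-M^\epsilon}$. Thus the diagonal entries of $\Gamma_k$ are at least $c$, and the others lie in $[0,M^Ce^{-M^\epsilon}]$. Since $4q\le M^n$, the claim follows.

\emph{Step 3. A potential that follows the chain.} Put $\bar t_k=(t_{k-1}+t_k)/2$. Define maps from $L^2(\Om)$ to $\R^{4q}$ by
\begin{align*}
E_kv&=\big((S(t_k,\bar t_k)v)(x_{k,a})\big)_a,&&1\le k\le\nu,\\
F_kv&=\big((S(\bar t_{k+1},t_k)^*v)(x_{k,a})\big)_a,&&0\le k<\nu.
\end{align*}
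Then $E_{k+1}F_k^*=\Gamma_k$. By Lemma \ref{L31} and Step 2, we can fix $L=M^C\ge8$ that bounds $\|E_k\|$, $\|F_k\|$ and $\|\Gamma_k^{-1}\|$. We also arrange that, for $|Z-Z_{k,a}|\le1/L$, the values of $S(\cdot,\bar t_k)v$ and $S(\bar t_{k+1},\cdot)^*v$ at $Z$ differ from those at $Z_{k,a}$ by at most $L|Z-Z_{k,a}|^\vartheta\|v\|$.

Let $\rho=M^{-K_2}$, and let $j$ satisfy $M^{K_3}\le2^j<2M^{K_3}$. The exponents $K_2<K_3$ will be chosen in this order. Let $\chi_k$ be the sum over $a$ of the cone functions of integral $1$ based on the balls $B(x_{k,a},\rho)$. Put
\[
w_k=-\log(1+\chi_k/\rho),\qquad\tilde w_k(x)=\sum_{l\in\mathbb Z^n}w_k(2^{-j}l)\prod_{i=1}^n\beta(2^jx_i-l_i).
\]
The Lipschitz constant of $\tilde w_k$ is at most a fixed multiple of that of $w_k$. Hence, with $C$ independent of $K_3$,
\[
\|\tilde w_k\|_\infty\le C\log M,\qquad[\tilde w_k]\le M^C,\qquad\|\tilde w_k-w_k\|_\infty\le M^C2^{-j}.
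\]
Choose $t_k'\in2^{-j}\mathbb Z$ with $|t_k'-t_k|\le2^{-j}$, and define
\[
W(x,t)=\sum_{k=1}^{\nu-1}2^j\beta\big(2^j(t-t_k')-1\big)\,\tilde w_k(x).
\]
This is a finite combination of the bumps of generation $j$ in \eqref{2.1}. It does not depend on the realization of $V$.

For $1\le k<\nu$, let $U_k=\rho\,S_{b+W}(\bar t_{k+1},\bar t_k)$. Since $\int\beta=1$ and $\rho e^{-w_k}=\rho+\chi_k$, Lemma \ref{L33}(b) gives
\[
\|U_k-S(\bar t_{k+1},t_k')\chi_kS(t_k',\bar t_k)\|\le\rho+M^C2^{-j/2}.
\]
Testing against two functions and using the H\"older bound above, we also get
\[
\|S(\bar t_{k+1},t_k')\chi_kS(t_k',\bar t_k)-F_k^*E_k\|\le CqL^2\rho^\vartheta.
\]

Let $f_a$ and $g_a$ be the indicator functions, normalized to have integral $1$, of
\[
B(x_{0,a},\rho)\times(t_0,t_0+\rho)\quad\mbox{and}\quad(\om\cap B(x_{\nu,a},\rho))\times(t_\nu,t_\nu+\rho).
\]
The first set lies in $\frac12R$ and the second in $\om\times J_R$. By \eqref{4.2}, both functions have $L^2$ norm at most $M^C$. For $\mathbf c\in\R^{4q}$ and $v\in L^2(\Om)$, put
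\[
U_0\mathbf c=\sum_a\mathbf c_a\int S(\bar t_1,t)f_a(t)\,dt,\qquad U_\nu v=\Big(\int\langle S(t,\bar t_\nu)v,g_a(t)\rangle\,dt\Big)_a.
\]
By the H\"older bound, $U_0$ and $U_\nu$ are within $CqL\rho^\vartheta$ of $F_0^*$ and $E_\nu$. We now fix $K_2$ and then $K_3$ so large that
\begin{equation}\label{4.5}
\|U_0-F_0^*\|,\quad\|U_k-F_k^*E_k\|\ \ (1\le k<\nu),\quad\|U_\nu-E_\nu\|\ \le\ L^{-5}.
\end{equation}

\emph{Step 4. Transmission for $b+W$.} For a bounded potential $b'$, let $G(b')$ be the matrix with entries
\[
G(b')_{aa'}=\iint\langle S_{b'}(t,s)f_{a'}(s),g_a(t)\rangle\,ds\,dt.
\]
Since $W$ vanishes for $t\notin(\bar t_1,\bar t_\nu)$, we have $G(b+W)=\rho^{1-\nu}U_\nu U_{\nu-1}\cdots U_0$.

Given $\mathbf c^0\in\R^{4q}$, put $v_1=U_0\mathbf c^0$, $v_{k+1}=U_kv_k$ and $\mathbf c^k=E_kv_k$. We show by induction that
\begin{equation}\label{4.6}
|\mathbf c^k|\ge\frac{|\mathbf c^{k-1}|}{2L},\qquad\|v_k\|\le4L^2|\mathbf c^k|,\qquad1\le k\le\nu.
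\end{equation}
If $k=0$, or if \eqref{4.6} holds at $k<\nu$, then \eqref{4.5} gives $\|v_{k+1}-F_k^*\mathbf c^k\|\le4L^{-3}|\mathbf c^k|$. Therefore
\[
|\mathbf c^{k+1}|\ge|\Gamma_k\mathbf c^k|-4L^{-2}|\mathbf c^k|\ge\frac{|\mathbf c^k|}{2L},\qquad\|v_{k+1}\|\le2L|\mathbf c^k|\le4L^2|\mathbf c^{k+1}|.
\]
This proves \eqref{4.6}. Finally $|U_\nu v_\nu|\ge|\mathbf c^\nu|/2$ by \eqref{4.5} and \eqref{4.6}. So for every realization of $V$,
\begin{equation}\label{4.7}
|\det G(b+W)|\ge(2L)^{-4q(\nu+1)}.
\end{equation}

\emph{Step 5. Removing $W$.} By the Dyson series, $z\mapsto G(b+zW)$ is entire, and
\[
\|G(b+zW)\|\le M^C\exp\Big(|z|\int\|W(t)\|_\infty\,dt\Big)\le M^Ce^{C|z|\nu\log M}.
\]
Together with \eqref{4.7}, this allows us to apply Lemma \ref{L34} to $\det G(b+zW)$ with $\Theta=Cqh^{-1}\log^2M$. Take $\eta=\eta_0^2$, where $\eta_0=e^{-\log^3M}$. Call $b'$ \emph{bad} if $|\det G(b')|<\exp(-qM^{1-\epsilon/2})$. For every realization, the set of $z\in[0,\eta_0]$ for which $b+zW$ is bad has measure at most $\eta_0^2$. By Fubini's theorem, there is a deterministic $z\in[0,\eta_0]$ such that $b+zW$ is bad with probability at most $\eta_0$.

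Write $W=a_j\sum_k\zeta_k\beta_{jk}$. Since $j\le C\log M$, we have $\sum|\zeta_k|\le M^C/a_j\le e^{C\log^2M}$. Passing from $b$ to $b+zW$ shifts each $\xi_{jk}$ by $z\zeta_k$. This changes the joint law by at most $z\sum|\zeta_k|$ in total variation. Hence
\[
\mathbb P(b\mbox{ is bad})\le\eta_0+\eta_0e^{C\log^2M}\le e^{-\log^2M}.
\]

Suppose $b$ is not bad. Since $\|G(b)\|\le M^C$ and $|\det G|\le\|G\|^{2q}s_{2q}(G)^{2q}$, we get $s_{2q}(G(b))\ge e^{-M/2}$. So $|G(b)^T\mathbf c|\ge e^{-M/2}|\mathbf c|$ on a subspace of dimension $2q$. For $g=\sum\mathbf c_ag_a$, the entries of $G(b)^T\mathbf c$ are the integrals $\iint f_{a'}\psi_g$. Thus $|G(b)^T\mathbf c|\le M^C\|\psi_g\|_{L^2(\frac12R)}$, while $\|g\|_{L^2}\le M^C|\mathbf c|$. This gives \eqref{4.3}.
\end{proof}

Next we show that a fixed solution which is present on a transmitting cube is very unlikely to be invisible from $\om$.

\begin{lemma}\label{L43}
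There is a generation $j=j(M)$ with the following property. For $R\in\cR$, let $\Xi_R$ be the vector of those $\xi_{jk}$ for which $\beta_{jk}$ is supported in $R$. Fix $t_*$ with $R\subset\{t\ge t_*\}$ and $v$ with $\|v\|\le1$, and put $u=S(\cdot,t_*)v$. Let $\mathcal B_R(v)$ be the event
\[
R\mbox{ is transmitting},\qquad|u|\ge e^{-3M}\mbox{ on }R,\qquad\|u\|_{L^2(\om\times J_R)}\le e^{-14M}.
\]
For all values of the variables outside $\Xi_R$, the probability of $\mathcal B_R(v)$ with respect to $\Xi_R$ is at most $e^{-Mq}$.
\end{lemma}

\begin{proof}
\emph{Step 1. Adjoint solutions with a definite sign.} Let $R$ be transmitting, with $X$ as in \eqref{4.3}. Take equally spaced concentric cubes $\frac12R=R_0\subset\dots\subset R_{\lceil2M\rceil}=R$. On $X$ consider the quadratic forms $Q_i(g)=\|\psi_g\|^2_{L^2(R_i)}$. They increase with $i$ and lie between $e^{-2M}\|g\|_{L^2}^2$ and $\|g\|_{L^2}^2$. So $\det Q_{i+1}\le e^{2q}\det Q_i$ for some $i$.

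The $2q$ eigenvalues of $Q_{i+1}$ relative to $Q_i$ are at least $1$. Hence at least $q$ of them are at most $e^2$, and $Q_{i+1}\le e^2Q_i$ on a subspace $X'$ of dimension $q$. For $g\in X'$, there is a point of $R_i$ where $|\psi_g|\ge Q_i(g)^{1/2}$. The ball of radius $M^{-K_1-2}$ around it lies in $R_{i+1}$. By Lemma \ref{L31},
\begin{equation}\label{4.8}
|\psi_g|\ge\tfrac12e^{-M}\|g\|_{L^2}\quad\mbox{on some ball of radius }M^{-C}\mbox{ in }R.
\end{equation}
Fix $j\le C\log M$ so that every ball of this radius contains the support of some $\beta_{jk}$. The vector $\Xi_R$ then has $D\le M^C$ components.

\emph{Step 2. The derivative of the observation.} Fix the other variables, and let $\mathcal O(\Xi)=u|_{\om\times J_R}$ for $\Xi=\Xi_R\in[-1,1]^D$. Duhamel's formula, used once and then twice, gives
\begin{gather*}
\langle\partial_k\mathcal O(\Xi),g\rangle=-a_j\iint\beta_{jk}\,u\,\psi_g\,dx\,dt,\\
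\|\mathcal O(\Xi')-\mathcal O(\Xi)-\mathcal O'(\Xi)(\Xi'-\Xi)\|_{L^2}\le|\Xi'-\Xi|_\infty^2.
\end{gather*}
Let $\Xi\in\mathcal B_R(v)$, let $X'$ be the corresponding space, and let $0\ne g\in X'$. For a bump supported in the ball of \eqref{4.8}, the product $u\psi_g$ has constant sign on its support. Therefore
\begin{equation}\label{4.9}
|\mathcal O'(\Xi)^*g|\ge\tfrac12a_j2^{-j(n+1)}e^{-4M}\|g\|_{L^2}\ge e^{-5M}\|g\|_{L^2},\qquad g\in X'.
\end{equation}

\emph{Step 3. The measure estimate.} Divide $[-1,1]^D$ into equal cubes of side $\eta\in[\frac12e^{-7M},e^{-7M}]$. Consider one that contains a point $\Xi$ of $\mathcal B_R(v)$. Any other point $\Xi'$ of $\mathcal B_R(v)$ in this cube satisfies $\|\mathcal O'(\Xi)(\Xi'-\Xi)\|_{L^2}\le3e^{-14M}$. Let the rows of the $q\times D$ matrix $Y$ form an orthonormal basis of $\mathcal O'(\Xi)^*X'$. By \eqref{4.9},
\[
|Y(\Xi'-\Xi)|\le3e^{-9M}.
\]
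By the Cauchy--Binet formula, some $q\times q$ minor of $Y$ has modulus at least $D^{-q/2}$. Integrate first in the corresponding $q$ coordinates. The proportion of the cube occupied by $\mathcal B_R(v)$ is then at most $(6e^{-9M}\sqrt D/\eta)^q\le e^{-Mq}$.
\end{proof}

\begin{proposition}\label{P44}
Let $M$ be large, and let $[t',t'']\subset[0,1]$ have length $T=M^{-\theta}$. With probability at least $1-M^{-2}$, all solutions of \eqref{3.1} on $[t',t'']$ satisfy
\begin{equation}\label{4.10}
\|u(t'')\|\le e^{-M}\|u(t')\|+e^{15M}\|u\|_{L^2(\om\times(t',t''))}.
\end{equation}
\end{proposition}

\begin{proof}
Since $\#\cR\le M^C$, Lemma \ref{L42} shows that all cubes of $\cR$ are transmitting, except with probability $M^Ce^{-\log^2M}$. It remains to bound the probability that they are all transmitting and \eqref{4.10} fails.

Let $t_*=t'+T/2$. Fix all random variables except the vectors $\Xi_R$ with $R\subset\{t\ge t_*\}$. This fixes $S(t_*,t')$. Let $D=N(64M/T)$. Lemma \ref{L32}(a), applied to $2D$ solutions, gives $s_{2D}(S(t_*,t'))\le e^{-16M}$. So the image of the unit ball under $S(t_*,t')$ lies within $e^{-16M}$ of the unit ball of a space of dimension $2D$. It therefore lies within $e^{-15M}$ of a set $\mathcal S$ of at most $e^{34MD}$ vectors of norm at most $1$.

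Suppose \eqref{4.10} fails for a solution with $\|u(t')\|=1$. Then $\|u(t'')\|>e^{-M}$ and $\|u\|_{L^2(\om\times(t',t''))}<e^{-15M}$. Choose $v\in\mathcal S$ within $e^{-15M}$ of $u(t_*)$. The solution $\tilde u=S(\cdot,t_*)v$ satisfies
\[
e^{-2M}\le\|\tilde u(t)\|\le1\ \mbox{ on }[t_*,t''],\qquad\|\tilde u\|_{L^2(\om\times(t_*,t''))}\le e^{-14M}.
\]
Let $m=\lfloor T/(4\ell)\rfloor$. For $1\le i\le m$, Lemma \ref{L41} gives a cube
\[
R_i\subset\Om\times[t_*+(2i-2)\ell,\ t_*+(2i-1)\ell]
\]
on which $|\tilde u|\ge e^{-3M}$. If all cubes are transmitting, all the events $\mathcal B_{R_i}(v)$ occur.

Now fix $v\in\mathcal S$ and any cubes $R_1,\dots,R_m$ in these time windows. The event $\mathcal B_{R_i}(v)$ involves $b$ only at times up to $t_*+2i\ell$. So it does not depend on $\Xi_{R_{i'}}$ for $i'>i$. Integrating successively in $\Xi_{R_m},\dots,\Xi_{R_1}$ and using Lemma \ref{L43}, we see that all $m$ events occur with probability at most $e^{-Mqm}$. Summing over $v$ and over the cubes gives the bound
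\[
e^{34MD}M^{Cm}e^{-Mqm}.
\]
Here $D\le CM^{(1+\theta)(p+\epsilon)}$ and $qm\ge cM^{(n+1)(1-2\epsilon)-\theta}$. By \eqref{4.1}, $D=o(qm)$, so the bound is at most $e^{-M}$. It is uniform in the variables that were fixed, and the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TH1}]
Let $M_i=(17/16)^i$ and $T_i=M_i^{-\theta}$. There are at most $M_i$ intervals $[kT_i,(k+1)T_i]$ in $[0,1]$. By Proposition \ref{P44} and the Borel--Cantelli lemma, almost surely there is $i_0$ such that \eqref{4.10} holds with $M=M_i$ on all of them, for all $i\ge i_0$. Since $\|u(t)\|$ is nonincreasing, it then holds on every subinterval of $[0,1]$ of length $2T_i$.

Let $u$ be a solution on $[1-T,1]$. Let $i_1\ge i_0$ be the least index with $\sum_{i\ge i_1}2T_i\le T$. Then $M_{i_1}\le CT^{-1/\theta}$, where $C$ now depends on $i_0$. Put $t_{i_1}=1$ and $t_{i+1}=t_i-2T_i$. Multiplying \eqref{4.10} by $e^{-16M_i}$ gives
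\[
e^{-16M_i}\|u(t_i)\|\le e^{-16M_{i+1}}\|u(t_{i+1})\|+e^{-M_i}\|u\|_{L^2(\om\times(1-T,1))}.
\]
Summing over $i\ge i_1$, we obtain
\begin{equation}\label{4.11}
\|u(1)\|\le\exp(CT^{-1/\theta})\,\|u\|_{L^2(\om\times(1-T,1))},\qquad0<T\le1.
\end{equation}

The reflection $t\mapsto1-t$ preserves the law of $V$. So \eqref{4.11} also holds almost surely for the potential $(b_0+V)(x,1-t)$. For that potential it is the observability inequality for the adjoint of \eqref{1.1} on $(0,T)$. By the usual duality, $\cC(T,\om,b_0+V)\le\exp(CT^{-1/\theta})$.

Let $\theta$ increase to $1/\sigma_*$ along a sequence to get the first assertion. For the second, apply the first to the countably many balls in $\Om$ with rational centre and radius. Times $T>1$ are covered by extending the control by zero.
\end{proof}

\section{Lower estimates for the cost}

\begin{proof}[Proof of Theorem \ref{TH2}]
We may assume that $\cC=\cC(T,\om,b)$ is finite. By duality and time reversal, all solutions of \eqref{3.1}, with the reflected potential, satisfy
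\begin{equation}\label{5.1}
\|u(T)\|\le\cC\,\|u\|_{L^2(\om\times(0,T))}.
\end{equation}
Choose a smooth open set $U$ with $\om\Subset U\Subset\Om$, and put $U_r=\{x:\dist(x,U)<r\}$. Fix $r_0\le1/2$ so small that $U_{4r_0}\Subset\Om$ and $|U_r\setminus U_{r'}|\le C(r-r')$ for $0<r'<r\le4r_0$.

\emph{Step 1. Many data of low energy away from $\om$.} We claim that for large $\lambda$ there is a subspace $X\subset\cV$, of dimension $D\ge cN(\lambda)$, whose elements vanish on $U_{2r_0}$ and satisfy $\cE(v)\le C\lambda\|v\|^2$. If $N(\lambda)=\infty$, we mean that the finite number $D$ can be taken arbitrarily large.

Cover $U_{3r_0}$ by at most $C_1\lambda^{n/2}$ grid cubes in $U_{4r_0}$ of side $c_1\lambda^{-1/2}$. Let $v$ belong to the spectral subspace of $[0,\lambda]$ and have mean zero on each cube. If $c_1$ is small, Poincar\'e's inequality gives $\|v\|_{L^2(U_{3r_0})}\le\|v\|/2$. Let $0\le\chi\le1$ be Lipschitz, equal to $0$ on $U_{2r_0}$ and to $1$ outside $U_{3r_0}$. Then $\|\chi v\|\ge\|v\|/2$ and $\cE(\chi v)\le C\lambda\|v\|^2$. These functions $\chi v$ prove the claim if $N(\lambda)\ge2C_1\lambda^{n/2}$. Otherwise, take the span of $c\lambda^{n/2}$ disjoint bumps of radius $\lambda^{-1/2}$ in a fixed ball compactly contained in $\Om\setminus\overline{U_{2r_0}}$.

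\emph{Step 2. The capacity of a layer.} Let $K\ge1$ be an integer, and $r_k=r_0(1+k/K)$ for $0\le k\le K$. For $v\in X$ and $u=S(\cdot,0)v$, put
\[
Q_k(v)=\|u\|^2_{L^2(U_{r_k}\times(0,T))}.
\]
We take determinants in an $L^2$-orthonormal basis of $X$. By \eqref{5.1} and Lemma \ref{L32}(b),
\begin{equation}\label{5.2}
\cC^{2D}\det Q_0\ge e^{-CDT\lambda}.
\end{equation}
In particular, all the $Q_k$ are positive definite. Also $\det Q_K\le T^D$.

Extended by zero for $t<0$, each such $u$ is a weak solution in $U_{2r_0}\times(-\infty,T)$. Let $u_1,\dots,u_D$ correspond to a $Q_{k+1}$-orthonormal basis of $X$. For $x\in U_{r_k}$, put $\varrho(x)=r_{k+1}-\dist(x,U)\ge r_0/K$. The ball $B(x,\varrho(x))$ lies in $U_{r_{k+1}}$. So (L1) gives, for $0<t<T$,
\[
\sum_{i=1}^Du_i(x,t)^2=\sup_{Q_{k+1}(v)=1}u(x,t)^2\le C\varrho(x)^{-n-2}.
\]
Since $|\{x\in U_{r_k}:\varrho(x)<s\}|\le Cs$, integration shows that the trace of $Q_k$ relative to $Q_{k+1}$ is at most $C_2TK^{n+1}$. By the inequality of arithmetic and geometric means,
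\[
\frac{\det Q_k}{\det Q_{k+1}}\le\Big(\frac{C_2TK^{n+1}}D\Big)^D.
\]
Choose $K=\lfloor(D/(e^2C_2T))^{1/(n+1)}\rfloor$, which is at least $1$ for large $\lambda$. Multiplying over $k$ gives $\det Q_0\le e^{-2KD}T^D$. With \eqref{5.2}, this yields $\log\cC\ge K-CT\lambda-\frac12\log T$. This proves \eqref{2.2}.

\emph{Step 3. Consequences.} Let $a=\limsup N(\lambda)/\lambda^{n+1}$. The right side of \eqref{2.2} is unbounded above in $\lambda$ as soon as $c(a/T)^{1/(n+1)}>CT$. This proves (i) and (ii).

For (iii), let $0<p'<p$, and choose $\lambda_i\to\infty$ with $N(\lambda_i)\ge\lambda_i^{p'}$. Put $T_i=\eta\lambda_i^{-(n+1-p')/(n+2)}$. For small fixed $\eta$, \eqref{2.2} gives
\[
\log\cC(T_i,\om,b)\ge\big(c\eta^{-\frac1{n+1}}-C\eta\big)\lambda_i^{\frac{p'+1}{n+2}}-C\ge c'\,T_i^{-\frac{p'+1}{n+1-p'}}-C.
\]
Letting $p'$ increase to $p$ proves (iii).
\end{proof}

\end{document}
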